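# Width Alone Gives Weak-to-Strong Generalization in Feature-Learning Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Medvedev et al. (2025) proved that a wide random feature student can beat the narrow teacher that labels its data. We show that this effect survives when all layers are trained.

Our first result covers deep residual networks and transformers with smooth units in the mean-field scaling, under any bounded input distribution. Teacher and student share the architecture, the initialization law and the gradient flow. Suppose that on true labels the infinite-width loss decays like $t^{-\beta}$, while the width-$m$ loss stays above $m^{-\alpha}$. If $\beta>\alpha+1>2$, explicit stopping times make the student's error polynomially smaller than the teacher's. If $\beta<\alpha$, there may be no gain. We verify the hypotheses in examples of every depth.

Our second result concerns two-layer ReLU networks on the sphere with both layers trained, and assumes nothing about the dynamics. We prove upper and lower bounds showing that the student's error is the square of the teacher's error, up to an arbitrarily small power.

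## 1 Introduction

Burns et al. (2024) found that a large language model fine-tuned on the labels of a small one often outperforms it, and asked why. Medvedev et al. (2025) showed that size can be the whole explanation. In their model both networks have a frozen random first layer, and the student is wider and stopped early. For ReLU features they obtained $\mathcal L_{\rm ST}=\tilde O(\mathcal L_{\rm TE}^{1.49})$ under a Gaussian universality ansatz, where $\mathcal L_{\rm ST}$ and $\mathcal L_{\rm TE}$ are the student and teacher errors. They also proved that gradient flow from zero on fixed features cannot beat order $\mathcal L_{\rm TE}^2$.

Their explanation depends on the features being fixed. The teacher is an orthogonal projection, and the student is a spectral filter chosen before it sees any label. Neither description holds for a network trained end to end. A student that learns its features learns them from the teacher's labels, and could adapt them to the teacher's mistakes. Is width still enough? Is it enough in deep networks? Does the quadratic law survive?

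We first show that **in deep feature-learning networks, weak-to-strong generalization follows from two ordinary scaling laws** (Theorem 3.1). If the time exponent $\beta$ exceeds the width exponent $\alpha>1$ by more than one, then $\mathcal L_{\rm ST}\le\mathcal L_{\rm TE}^{1+c}$ with an explicit $c>0$. Both exponents describe training on true labels. We assume nothing about kernel spectra or about the form of the teacher's mistakes. The student has no pre-training and is trained for less time than the teacher.

We then show that **two-layer ReLU networks with both layers trained obey the quadratic law** (Theorems 3.4 and 4.1). This covers all ReLU targets of Medvedev et al. once the initialization scale exceeds a constant. For linear targets it holds at every scale, including small scales at which the neurons align with the target. No universality ansatz is used.

**Asymptotic notation.** Limits are taken as the teacher width $m$ grows, and "with high probability" means with probability tending to one. Constants $c,C$ may depend on the model and the target, but not on widths or times. The symbol $\lesssim$ also hides powers of $\log m$. We use $O_P$ for bounds in probability.

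## 2 Feature-Learning Networks and the Weak-to-Strong Setup

Inputs are drawn from $\mathcal D$. Norms and inner products of functions are those of $L^2(\mathcal D)$, and $\mathcal L(f)=\|f-f^*\|^2$.

A network of width $m$ has units $\Theta=(\theta_1,\dots,\theta_m)$, initialized independently from a law $\mu_0$, and computes a function $F(\Theta)$. Write $\operatorname{avg}_i=\frac1m\sum_i$ and $\|\Theta\|^2=\operatorname{avg}_i|\theta_i|^2$. Let $J(\Theta)$ be the Jacobian of $F$, with adjoints taken in this norm. Training on labels $y$ means running the population gradient flow
$$\dot\Theta_t=J(\Theta_t)^*\big(y-F(\Theta_t)\big).\tag{1}$$
In this mean-field scaling, the distance moved by a unit does not vanish with the width.

**The reference flow.** At infinite width, averages become expectations. The parameter is then a map $X_t\in L^2(\mu_0)$, with $X_0$ the identity. We call the infinite-width flow on the true labels $f^*$ the *reference flow*, and write
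$$\bar f_t=F(X_t),\qquad \bar r_t=f^*-\bar f_t,\qquad \bar J_t=J(X_t).$$
For a finite network, $\bar\Theta_t$ denotes the independent units $\bar\theta_i(t)=X_t(\theta_i(0))$.

**Weak-to-strong setup.** A teacher of width $m$ is trained on $f^*$. Its residual is $q=f^*-f_{\rm teacher}$, and $\mathcal L_{\rm TE}=\|q\|^2$. An independently initialized student of finite width $M$ is trained by (1) on $y=f_{\rm teacher}$. It is stopped at a uniform time in $[T/2,T]$, and we set
$$\mathcal L_{\rm ST}=\frac2T\int_{T/2}^T\mathcal L(F(\Theta_t))\,dt .$$
An upper bound on $\mathcal L_{\rm ST}$ therefore holds, up to a constant, at most stopping times in the window. The Performance Gap Recovered (PGR) of Burns et al. is at least $1-\mathcal L_{\rm ST}/\mathcal L_{\rm TE}$.

**Model 2.1 (Deep network).** The laws $\mathcal D$ on $\mathbb R^D$ and $\mu_0$ on $\mathbb R^p$ have bounded support. The network computes
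$$z_0=x,\qquad z_l=z_{l-1}+\operatorname{avg}_i\phi_l(\theta_i,z_{l-1})\quad(l=1,\dots,N),$$
and outputs the last coordinate of $z_N$. Each $\phi_l$ is differentiable with locally Lipschitz derivative.

Typically a unit contains one neuron or attention head from each block. The model includes residual networks and transformers on sequences of fixed length, with smooth activations and regularized layer normalization. The dimension $D$ stays fixed as the width grows.

**Model 2.2 (Two-layer ReLU network).** Inputs are uniform on $\mathbb S=\mathbb S^{d-1}$, and $F(\Theta)(x)=\operatorname{avg}_i a_i(w_i\cdot x)_+$. Both $a_i$ and $w_i$ are trained. Initially $w_i$ is uniform on the sphere of radius $R$, and $a_i=\pm R$ with an independent fair sign.

For Model 2.1 we use two conditions.

**Condition 2.3 (Time exponent $\beta$).** The units of the reference flow stay in a bounded set, and $\|\bar r_t\|^2\le C(1+t)^{-\beta}$.

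**Condition 2.4 (Width exponent $\alpha$).** With high probability, the width-$m$ network trained on $f^*$ has loss at least $cm^{-\alpha}$ at all times.

## 3 Quantifying the Gain Under Feature Learning

**Theorem 3.1 (Deep networks).** In Model 2.1, assume Conditions 2.3 and 2.4 with $\alpha>1$ and $\beta>\gamma:=\alpha+1$. Put
$$\omega=\min\Big\{\frac12,\ \frac{\beta-\gamma}{\beta+1}\Big\}.$$
Train the teacher by (1), and stop it at the first time $\tau\ge m^{1/\gamma}/\log m$ at which its loss is at least $\tau^{-\gamma}$. Train a student of width $M\ge m^{2\alpha}$ with $T=\tau^{1-\omega}$. With high probability $\tau$ is finite and
$$\mathcal L_{\rm ST}\lesssim\mathcal L_{\rm TE}^{\,1+\omega/\gamma},\qquad \mathcal L_{\rm TE}\lesssim 1/m .$$
In particular, $\mathrm{PGR}\to1$.

The teacher is stopped when its learning curve has flattened enough to cross $t^{-\gamma}$ from below. For $\alpha$ close to $1$ and $\beta\ge5$, the exponent is close to $5/4$. In that case the student also beats the teacher at every other teacher training time.

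Medvedev et al. require the target to lie in a top eigenspace of the student's kernel. Condition 2.3 includes the nonlinear counterpart of this requirement, for every architecture.

**Proposition 3.2 (Fast targets).** In Model 2.1, suppose $\lambda>0$ is not an eigenvalue of $K_0=\bar J_0\bar J_0^*$. Let $P$ project onto the eigenvalues above $\lambda$. For every sufficiently small $g$ in the range of $P$, there is a target
$$f^*=\bar f_0+g+O(\|g\|^2),\qquad P(f^*-\bar f_0)=g,$$
that satisfies Condition 2.3 for all $\beta$.

Both conditions can also be checked at any depth. Let $\sigma(t)$ equal $0$ for $t\le-1$, $(t+1)^2/4$ for $|t|\le1$, and $t$ for $t\ge1$.

**Corollary 3.3 (An unconditional example at every depth).** Take $N$ blocks $z\mapsto z+\operatorname{avg}_i v_{l,i}\sigma(w_{l,i}\cdot z)$ on $\mathbb R^d$, $d\ge2$, followed by the output $\operatorname{avg}_i a_i(b_i\cdot z)_+^3$. Initialize $a_i=0$, and draw all vectors independently and uniformly from the unit sphere. Let $\mathcal D$ be uniform on the unit ball, and let $f^*(x)=c_*|x|^3$ with $c_*>0$. Then Theorem 3.1 applies with some $\alpha=\alpha(N)$ and $\omega=1/2$.

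For ReLU networks we obtain the exponent $2$. Call a function on $\mathbb S$ *admissible* if it is the sum of an even function and a linear one. Every network in Model 2.2 is admissible.

**Theorem 3.4 (Quadratic gain with both layers trained).** Let $d\ge10$, and let $f^*\ne0$ be admissible and $C^\infty$. There is $R_0$, equal to $0$ if $f^*$ is linear, such that the following holds in Model 2.2 for every fixed $R>R_0$ and $0<\eta\le1/20$.

Train both layers of the teacher for any deterministic time $\tau\le m^{1/4}$, and then replace its top layer by the optimal one. Train both layers of a student of width $M\ge m^3$, with $T=m^\eta$. With high probability,
$$m^{-\frac{d+2}{d-1}}\lesssim\mathcal L_{\rm TE}\lesssim m^{-\frac{d+2}{d-1}},\qquad \mathcal L_{\rm ST}\le m^{4\eta}\,\mathcal L_{\rm TE}^2 .$$
If $f^*$ is not linear, every network of width $m$ has loss at least $cm^{-(d+2)/(d-1)}$.

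For nonlinear targets, the teacher is thus optimal for its width up to logarithms. The choice $\tau=0$ gives the random feature teacher of Medvedev et al.

## 4 The Limits of the Gain

The quadratic lower bound of Medvedev et al. applies to students whose fit cannot be improved by shrinking them toward zero. Their proof of this property for gradient flow uses a fixed kernel. A different argument shows that the limit persists in our ReLU setting.

**Theorem 4.1 (The exponent two is sharp).** In the setting of Theorem 3.4, with high probability $\mathcal L_{\rm ST}\ge c\,\mathcal L_{\rm TE}^2$.

Theorem 3.1 cannot hold without some comparison between its two exponents.

**Proposition 4.2 (No gain when $\beta<\alpha$).** For all $2<\beta<\alpha$, there is an instance of Model 2.1 satisfying Conditions 2.3 and 2.4 in which $\mathcal L_{\rm ST}\ge\mathcal L_{\rm TE}$ for all widths and stopping times.

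## 5 How Does a Feature-Learning Student Avoid the Teacher's Mistakes?

**A flat learning curve hides the residual from the teacher's units.** The teacher's loss decreases at rate $2\|J^*q\|^2$. When the curve flattens, this rate is much smaller than $\|q\|^2$. The remaining error then exerts little force on the teacher's own units.

**This property generalizes to fresh units.** The teacher's units are close to an independent sample from the reference flow. A uniform convergence bound *over units* shows that $q$ also exerts little force on the units of a wide network. This holds even though $q$ depends on the sample.

**The student follows the true-label trajectory.** Before its features settle, the student may respond to $q$. The displacement acquired in this period is limited, and later training suppresses its effect on the output. After that period the force from $q$ is small. If the target is learned fast enough, the student passes the teacher before this force accumulates.

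For ReLU networks the force from $q$ also oscillates across neurons. The displacements it causes largely cancel in the output, which gives the exact exponent $2$.

## 6 General Setup and Results

### 6.1 A deterministic shadowing bound

**Lemma 6.1.** Let $\Theta_t$ solve (1) on $[0,T]$, with $T\ge1$. Let $\tilde\Theta_t$ be a $C^1$ path with $\tilde\Theta_0=\Theta_0$, and put $\Delta_t=\Theta_t-\tilde\Theta_t$. Let $B,\nu>0$ and $b_t,e_t\ge0$, with $\int_0^Tb_t\,dt\le B$. Suppose that whenever $\|\Delta_t\|\le1$,

- (a) $\|F(\Theta_t)-F(\tilde\Theta_t)-J(\Theta_t)\Delta_t\|^2\le B\|\Delta_t\|^{2+2\nu}$;
- (b) $\|J(\Theta_t)^*(y-\bar f_t)-\dot{\tilde\Theta}_t\|\le b_t\|\Delta_t\|+e_t$.

Set $\mathcal E=(\int_0^Te_t\,dt)^2+\int_0^T\|F(\tilde\Theta_t)-\bar f_t\|^2dt$. There are $c,C$ depending only on $B,\nu$ such that $T\mathcal E^\nu\le c$ implies
$$\sup_{t\le T}\|\Delta_t\|^2+\int_0^T\|F(\Theta_t)-\bar f_t\|^2dt\le C\mathcal E .$$

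### 6.2 Deep networks

The student pays for a label error $q$ through $\|\bar J_t^*q\|$, which can be far smaller than $\|q\|$.

**Proposition 6.2 (Student).** Assume Condition 2.3 with $\beta>2$. Train a network of width $M$ on $f^*-q$, where $q$ is independent of its initialization. For $T\ge1$ put
$$\mathcal E_0=\Big(\int_0^T\|\bar J_t^*q\|\,dt\Big)^2+\frac TM .$$
If $T\|q\|\to0$ and $T\mathcal E_0\to0$, then
$$\sup_{t\le T}\|\Theta_t-\bar\Theta_t\|^2+\int_0^T\|F(\Theta_t)-\bar f_t\|^2dt=O_P(\mathcal E_0).$$
Moreover, $\max_i\sup_{t\le T}|\theta_i(t)-\bar\theta_i(t)|\to0$ in probability.

**Proposition 6.3 (Teacher).** In Theorem 3.1, with high probability $\tau\le Cm^{\alpha/\gamma}$, $\mathcal L_{\rm TE}=\tau^{-\gamma}$, and
$$\|\bar J_t^*q\|^2\lesssim\mathcal L_{\rm TE}\big(\tau^{-1}+(1+t)^{1-\beta}\big)\qquad\text{for all }t\ge0 .$$

### 6.3 ReLU networks

Define $(\mathcal Ag)(u)=\mathbb E_x[g(x)(u\cdot x)_+]$ for $u\in\mathbb S$. The next three statements are in the setting of Theorem 3.4.

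**Proposition 6.4 (Reference flow).** For all $j,\beta\ge0$, the Sobolev norms of the residual satisfy $\|\bar r_t\|_{H^j}\le C_{j,\beta}(1+t)^{-\beta}$.

**Proposition 6.5 (Teacher).** Let $\varepsilon=C(\log m/m)^{(d+2)/(d-1)}$ with $C$ large enough. With high probability,
$$\varepsilon\lesssim\|q\|^2\le\varepsilon,\qquad\|\mathcal Aq\|\le\varepsilon .$$
The last assertion of Theorem 3.4 also holds.

**Proposition 6.6 (Student).** Given such a teacher,
$$\int_0^T\|F(\Theta_t)-\bar f_t\|^2dt=O_P(T^4\varepsilon^2).$$

Together these give $\mathcal L_{\rm ST}\le O_P(T^3\varepsilon^2)+C_\beta T^{-2\beta}$ for every $\beta$. Taking $\beta$ large proves Theorem 3.4. All other proofs are in the appendix.

## 7 Related Work

**Weak-to-strong generalization with fixed features.** Our setup and questions come from Medvedev et al. (2025). Oliveira and Paquette (2026) obtain the quadratic rate for ReLU random features and pure harmonic targets as $d\to\infty$, conditionally on Gaussian universality. Wu et al. (2026) show improved scaling laws in random feature ridge regression. Charikar et al. (2024) bound the gain by the student's misfit for convex student classes.

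**Weak-to-strong generalization with feature learning.** Oh et al. (2025) train the first layer of a convolutional student on the labels of a linear teacher, in a patch model of data. Moniri and Hassani (2025) and Awano and Suzuki (2026) study students that benefit from pre-trained knowledge. In our results the student has the teacher's architecture and no such knowledge. We know of no earlier proof that width alone suffices for a student trained on all layers.

**Mean-field dynamics.** The scaling goes back to Chizat and Bach (2018) and Mei et al. (2018), among others. Chizat (2025) treats deep residual networks. Controlling Grönwall factors through the decay of the residual is an idea of Chen et al. (2020) and Glasgow and Bruna (2026), who apply it to discretization errors in shallow networks. We need a bound that is smaller than the perturbation of the labels itself.

Proposition 6.4 follows the interpolation and energy strategy of Chizat et al. (2026). They prove local polynomial rates for ReLU networks with weights of one sign. We need both signs, and all polynomial rates at a single initialization. The reduction to a linear network for odd targets is due to Hajjar and Chizat (2023).

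**Approximation.** Operator concentration over random features appears in Bach (2017b). The bound on $\mathcal Aq$ is a duality argument of Aubin–Nitsche type. The lower bounds on the teacher use the bump function method of Bakhvalov (1959). Mao and Xu (2025) prove related saturation bounds for prescribed ReLU directions.

## 8 Conclusion

Weak-to-strong generalization from width does not require frozen features or shallow networks. It occurs in smooth deep networks whose time exponent exceeds their width exponent by more than one. In two-layer ReLU networks with both layers trained, it follows the quadratic law.

Several questions remain open. We do not claim that the exponent in Theorem 3.1 is sharp. That theorem does not cover the range $\alpha\le\beta\le\alpha+1$, or teachers trained for infinite time. For nonlinear targets, Theorem 3.4 needs a large constant initialization scale. Theorem 4.1 concerns the loss averaged over a window, and does not exclude exceptional stopping times.

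# Appendix

## A Proof of the Shadowing Bound

Put $g=F(\Theta)-\bar f$ and $\xi=F(\tilde\Theta)-\bar f$, and let $\mathcal R$ be the remainder in (a). Then
$$\dot\Delta=\big[J(\Theta)^*(y-\bar f)-\dot{\tilde\Theta}\big]-J(\Theta)^*g,\qquad J(\Theta)\Delta=g-\xi-\mathcal R .$$
Since $-2\langle g,g-\xi-\mathcal R\rangle\le-\|g\|^2+2\|\xi\|^2+2\|\mathcal R\|^2$, we get
$$\frac d{dt}\|\Delta\|^2+\|g\|^2\le2\big(b_t+B\|\Delta\|^{2\nu}\big)\|\Delta\|^2+2e_t\|\Delta\|+2\|\xi\|^2 .$$
Work on the maximal initial interval where $\|\Delta\|^{2\nu}\le1/T$, and let $S$ be the supremum of $\|\Delta\|$ there. The coefficient of $\|\Delta\|^2$ has integral at most $4B$. Grönwall's inequality gives
$$S^2+\int\|g\|^2\le C\Big(S\int e_t+\int\|\xi\|^2\Big),$$
so the left side is at most $C\mathcal E$. If $c$ is small, then $S^{2\nu}<1/T$, and the interval is all of $[0,T]$. ∎

## B Proofs for Deep Networks

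### B.1 Preliminaries

**Truncation.** Let the reference units lie in the ball of radius $R_1$. A network with units in the ball of radius $R_1+1$ has its hidden states in a fixed ball. Multiply each $\phi_l$ by a smooth compactly supported cutoff that equals one near the product of these two balls. We may then assume that $\phi_l$ and its derivative are bounded and Lipschitz. We check below that with high probability the units never leave the ball of radius $R_1+1$, so the cutoff has no effect.

**Backpropagation.** Let $p_N$ be the last basis vector, and set
$$p_{l-1}=p_l+\operatorname{avg}_i\partial_z\phi_l(\theta_i,z_{l-1})^\top p_l,\qquad G_\Theta(\theta)=\sum_l\partial_\theta\phi_l(\theta,z_{l-1})^\top p_l .$$
These are functions of $x$, and $(J(\Theta)^*g)_i=\langle g,G_\Theta(\theta_i)\rangle$. Induction over the layers gives, at every width and every $x$,
$$|G_\Theta(\theta)|\le C,\qquad|G_\Theta(\theta)-G_{\Theta'}(\theta')|\le C\big(|\theta-\theta'|+\|\Theta-\Theta'\|\big).\tag{2}$$
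Thus $J$ is bounded and Lipschitz in operator norm. In particular, (a) holds with $\nu=1$.

**Sampling.** Define $(\hat J_t^*g)_i=\langle g,G_{X_t}(\bar\theta_i(t))\rangle$. Then $\dot{\bar\Theta}_t=\hat J_t^*\bar r_t$, and $\mathbb E\|\hat J_t^*g\|^2=\|\bar J_t^*g\|^2$ for fixed $g$. Put
$$\zeta_t=\|F(\bar\Theta_t)-\bar f_t\|+\sup_\theta\|G_{\bar\Theta_t}(\theta)-G_{X_t}(\theta)\| .$$
Compare the forward and backward recursions for $\bar\Theta_t$ with those for $X_t$. Each of the $2N$ steps multiplies the previous error by at most $C$. It also adds an average of bounded, independent, centered terms, evaluated at the infinite-width states. At width $M$ this gives
$$\mathbb E\zeta_t^2\le C/M,\qquad\|J(\bar\Theta_t)^*-\hat J_t^*\|\le\zeta_t .\tag{3}$$

**Path length.** If a gradient flow has loss $L(t)$, then $\int_t^{2t}\|\dot\Theta\|\le\sqrt{tL(t)}$. Summing over dyadic intervals, for $a>1$,
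$$L(t)\le Ct^{-a}\text{ on }[t_1,t_2]\quad\Longrightarrow\quad\|\Theta_{t_2}-\Theta_{t_1}\|^2\le C't_1^{1-a}.\tag{4}$$

**Uniform convergence over units.** At width $m$ and a deterministic time $t$, with high probability,
$$\|\bar J_t^*g\|^2\le2\|\hat J_t^*g\|^2+\frac{C\log m}m\|g\|^2\qquad\text{for all }g.\tag{5}$$
We use the intrinsic Bernstein inequality (Tropp, 2015, Chapter 7). It states that for independent centered symmetric matrices $Y_i\preceq\ell I$, with $\sum\mathbb EY_i^2\preceq V$ and $u\ge\|V\|^{1/2}+\ell/3$,
$$\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum Y_i\big)\ge u\Big)\le4\frac{\operatorname{tr}V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+\ell u/3}\Big).$$
It extends to trace class operators by finite-rank compression.

The operator $\hat J_t\hat J_t^*$ is an average of independent $Z_i\succeq0$, with $\operatorname{tr}Z_i\le B$ and mean $K=\bar J_t\bar J_t^*$. Let $\lambda=C\log m/m$. If $\|K\|\le\lambda$, then (5) is trivial. Otherwise take
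$$Y_i=\tfrac1m(K+\lambda)^{-1/2}(K-Z_i)(K+\lambda)^{-1/2},\qquad V=\tfrac B{m\lambda}K(K+\lambda)^{-1},$$
with $\ell=1/m$ and $u=1/2$. The failure probability is at most $(8B/\lambda)e^{-cm\lambda}$, which tends to zero for large $C$. Outside this event $K-\hat J_t\hat J_t^*\preceq\frac12(K+\lambda)$, which is (5).

### B.2 Proof of Proposition 6.2

Apply Lemma 6.1 with $\tilde\Theta=\bar\Theta$. Here $y-\bar f_t=\bar r_t-q$. By (2) and (3), condition (b) holds with
$$b_t=C(\|\bar r_t\|+\|q\|),\qquad e_t=b_t\zeta_t+\|\hat J_t^*q\| .$$
The integral of $b_t$ is bounded, because $\beta>2$ and $T\|q\|\to0$. Minkowski's inequality gives $\mathbb E\mathcal E\le C\mathcal E_0$. Since $T\mathcal E_0\to0$, the lemma applies with high probability and proves the first claim.

With $g_t=F(\Theta_t)-\bar f_t$, each unit satisfies
$$|\dot\theta_i-\dot{\bar\theta}_i|\le C\|\bar r_t\|\big(|\theta_i-\bar\theta_i|+\|\Delta_t\|+\zeta_t\big)+C\big(\|q\|+\|g_t\|\big).$$
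We have $\int_0^T\|g_t\|=O_P(\sqrt{T\mathcal E_0})$, which tends to zero. Grönwall's inequality gives the second claim. This also shows that the cutoff is inactive. ∎

### B.3 Proof of Proposition 6.3

Let $L(t)$ be the teacher's loss, and put $t_1=m^{1/\gamma}/\log m$. Since $\gamma>2$, we have $t_1^2/m\to0$. Apply Proposition 6.2 with no label error, $M=m$ and $T=t_1$. As $L$ is nonincreasing,
$$\|\Theta_{t_1}-\bar\Theta_{t_1}\|^2=O_P(t_1/m),\qquad L(t_1)=O_P(1/m+t_1^{-\beta})=o_P(t_1^{-\gamma}).$$
So with high probability $\tau>t_1$, and $L(t)<t^{-\gamma}$ on $[t_1,\tau)$. On this interval each unit moves by at most $C\int_{t_1}^\infty t^{-\gamma/2}dt\to0$, so the cutoff remains inactive. Condition 2.4 forces $\tau\le Cm^{\alpha/\gamma}$, and continuity gives $L(\tau)=\tau^{-\gamma}$.

At time $\tau$ the loss meets $t^{-\gamma}$ from below. Hence
$$2\|J(\Theta_\tau)^*q\|^2=-L'(\tau)\le\gamma\,\mathcal L_{\rm TE}/\tau .$$
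By (4),
$$\|\Theta_\tau-\bar\Theta_{t_1}\|^2\lesssim t_1/m+t_1^{1-\gamma}\lesssim m^{-\alpha/\gamma}\lesssim1/\tau .$$
The Lipschitz bound on $J$ and (3) now give $\|\hat J_{t_1}^*q\|^2\lesssim\mathcal L_{\rm TE}/\tau$. Inequality (5) holds for all functions simultaneously, so it applies to $q$. Therefore $\|\bar J_{t_1}^*q\|^2\lesssim\mathcal L_{\rm TE}/\tau$.

Finally, (4) for the reference flow gives
$$\|\bar J_t-\bar J_{t_1}\|^2\le C(1+\min\{t,t_1\})^{1-\beta}\lesssim(1+t)^{1-\beta}+1/\tau .\qquad∎$$

### B.4 Proof of Theorem 3.1

Lowering $\beta$ if necessary, assume $\beta\le2\gamma+1$. Then $\omega=(\beta-\gamma)/(\beta+1)$. The choice $T=\tau^{1-\omega}$ gives
$$T/\tau=\tau^{-\omega},\qquad T^{-\beta}=\tau^{-\gamma-\omega},\qquad T^{-1}\le\tau^{-\omega},\qquad T^{2-\beta}\le\tau^{-\omega}.$$
The last inequality uses $(\beta-2)(\gamma+1)\ge\beta-\gamma$.

Condition on a teacher satisfying Proposition 6.3. Then $1/M\le C\mathcal L_{\rm TE}^2$, and
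$$\mathcal E_0/T\lesssim\mathcal L_{\rm TE}\big(T/\tau+T^{-1}+T^{2-\beta}\big)+1/M\lesssim\tau^{-\gamma-\omega}.$$
Both $T^2\|q\|^2$ and $T\mathcal E_0$ are $\lesssim\tau^{2-\gamma}$, which is polynomially small in $m$. Proposition 6.2 therefore gives, with high probability,
$$\mathcal L_{\rm ST}\lesssim T^{-\beta}+\mathcal E_0/T\lesssim\tau^{-\gamma-\omega}=\mathcal L_{\rm TE}^{1+\omega/\gamma}.$$
Also $\mathcal L_{\rm TE}\le t_1^{-\gamma}\lesssim1/m$. ∎

## C Proofs for Two-Layer ReLU Networks

### C.1 Preliminaries

Put $n=d-1$ and $s=(d+2)/2$. Integrals over $\mathbb S$ use the uniform probability measure. Let $\Lambda=(2-\Delta_{\mathbb S})^{1/2}$ and $\|g\|_{H^j}=\|\Lambda^jg\|$.

The self-adjoint operator $\mathcal A$ multiplies harmonics of degree $k$ by a number $\sigma_k$. This number vanishes for odd $k\ge3$, and otherwise $|\sigma_k|\asymp(1+k)^{-s}$ (Bach, 2017a, Appendix D). Hence
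$$\|\mathcal Ag\|_{H^{j+s}}\le C\|g\|_{H^j},\quad\text{with the reverse inequality for admissible }g.\tag{6}$$
The constants depend only on $d$. In particular, $f^*=\mathcal A\rho^*$ for a smooth admissible $\rho^*$.

For $\theta=(a,w)$ write $u=w/|w|$ and $\phi(\theta)=a(w\cdot x)_+$. Given $g$, put $h=\mathcal Ag$ and $U_g(\theta)=\langle g,\phi(\theta)\rangle=a|w|h(u)$. Then
$$(J(\Theta)^*g)_i=\nabla U_g(\theta_i),\qquad\nabla U_g=\big(|w|h,\ a(hu+\nabla h)\big),\qquad|\nabla U_g(\theta)|\le\|g\|\,|\theta| .$$
This field is tangent to the cones $a=\pm|w|$, on which the units start. There it generates the motion
$$\dot u=\pm\nabla h(u),\qquad\tfrac d{dt}|w|^2=\pm2h(u)|w|^2 .\tag{7}$$

**Lemma C.1.** For every $g$ there is $W_g:\mathbb S\to[0,\infty]$ with $\|W_g\|\le C\|g\|$ and the following property. Let $\theta'=(a',w')$ satisfy $|w'|\asymp1$ and $|a'|\le C$. For any $\theta$ with $w\ne0$, and $\delta=|\theta-\theta'|$,
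$$|\nabla U_g(\theta)-\nabla U_g(\theta')|\le C\min\big\{\|g\|_\infty\,\delta,\ \ \|g\|(\delta+\sqrt\delta),\ \ W_g(u')\,\delta\big\}.$$

*Proof.* We have $\nabla\phi=((w\cdot x)_+,\ ax\mathbf 1_{w\cdot x>0})$. Its values at $\theta$ and $\theta'$ differ by at most $C\delta+|a'|\mathbf 1_E$, where $E$ is the set on which the two indicators disagree. The measure of $E$ is the angle between $w$ and $w'$ divided by $\pi$, so it is at most $C\delta$. This proves the first two bounds.

Since $s-2=(n-1)/2$, Sobolev embedding gives $H^s\subset W^{2,2n}$. So $Z=hu+\nabla h$ has $W^{1,2n}$ norm at most $C\|g\|$. Morrey's inequality on caps centered at $u'$ gives
$$|Z(u)-Z(u')|\le C|u-u'|\,\big(\mathcal M|\nabla Z|^{n+1}\big)^{1/(n+1)}(u'),$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. Since $2n>n+1$, the last factor has $L^{2n}$ norm at most $C\|g\|$. Let $W_g$ be that factor plus $\|g\|$, and use $|u-u'|\le C\delta$. ∎

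Suppose the units of $\Theta'$ are as in the lemma and $\|\Theta-\Theta'\|\le1$. The second bound gives $\|J(\Theta)-J(\Theta')\|\le C\|\Theta-\Theta'\|^{1/2}$. Integrating along the segment shows that (a) holds with $\nu=1/2$.

### C.2 Proof of Proposition 6.4

**Linear targets.** By rotation, let $f^*=c_*x_1$ with $c_*>0$. For a residual $(c_*-\varphi)x_1$, the potential is $U=(c_*-\varphi)aw_1/(2d)$. Its flow is
$$a=a(0)\cosh\lambda+w_1(0)\sinh\lambda,\qquad w_1=w_1(0)\cosh\lambda+a(0)\sinh\lambda,$$
where $\dot\lambda=(c_*-\varphi)/(2d)$. The other coordinates do not move. The law of $\theta$ stays invariant under $\theta\mapsto-\theta$, so the output is
$$\tfrac12\mathbb E[aw]\cdot x=\tfrac14R^2(1+1/d)\sinh(2\lambda)\,x_1 .$$
Setting this equal to $\varphi x_1$ closes the system. Then $\dot\varphi\ge cR^2(c_*-\varphi)$, so the residual decays exponentially for every $R>0$.

**General targets.** Define densities $\rho^\pm$ by $\int\chi\rho^\pm=\mathbb E[|w|^2\chi(u)\mathbf 1_{\pm a>0}]$. By (7),
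$$\partial_t\rho^\pm=\pm\big(\rho^\pm\Lambda^2h-\nabla h\cdot\nabla\rho^\pm\big),\qquad h=\mathcal A\bar r=\mathcal A^2(\rho^*-\rho^++\rho^-).\tag{8}$$
Rescale the densities and time so that $\rho^\pm_0=1$. This multiplies the target by $\kappa=2/R^2$, and we use the rescaled $\rho^*$ in the rest of this proof. For an even integer $k\ge d$, put
$$\ell=\|\bar r\|,\qquad Q=\|\rho^+-1\|_{H^k}+\|\rho^--1\|_{H^k}+\|\rho^*\|_{H^k}.$$
Solving the linear transport equations is locally Lipschitz from $h\in H^{k+2}$ to $\rho^\pm\in H^{k-1}$, with a constant proportional to the time. Recomputing $h$ gains $d+2$ derivatives. Picard iteration therefore gives a local solution, which continues while $Q$ stays finite.

Work on the maximal interval where
$$\|\rho^\pm-1\|_{C^1}\le\tfrac12,\qquad\int_0^t\|h\|_{H^{s+2}}\le1 .\tag{9}$$
Note that $\|h\|_{C^3}\le C\|h\|_{H^{s+2}}$. Below, $c_0,C_0$ depend only on $d$. The constants $c_k,C_k$ may depend on $k$ and on the original target, but not on $\kappa$.

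We use the Moser commutator estimate (Taylor, 2011, Chapter 13):
$$\|\Lambda^k(fg)-f\Lambda^kg\|\le C_k\big(\|f\|_{C^1}\|g\|_{H^{k-1}}+\|f\|_{H^k}\|g\|_\infty\big).$$
Write $\nabla h\cdot\nabla\rho=\sum_{i<j}\Omega_{ij}h\,\Omega_{ij}\rho$, where the rotation fields $\Omega_{ij}$ commute with $\Lambda$. Apply $\Lambda^k$ to (8), pair with $\Lambda^k(\rho^\pm-1)$, and integrate the leading transport term by parts. Since $\rho^\pm\le3/2$,
$$\dot Q\le3\|h\|_{H^{k+2}}+C_k\|h\|_{C^2}Q+C_k\max_\pm\|\rho^\pm-1\|_{C^1}\|h\|_{H^{k+1}}.$$
Interpolate the last norm between $H^s$ and $H^{k+2}$, and use $\|\rho^\pm-1\|_{C^1}\le\min\{\frac12,C_kQ\}$. This gives
$$\dot Q\le4\|h\|_{H^{k+2}}+C_k\|h\|_{H^{s+2}}Q .\tag{10}$$
The coefficient $4$ does not depend on $k$. The loss satisfies
$$\ell\dot\ell=-\int(\rho^++\rho^-)(|\nabla h|^2+2h^2)\le-\|h\|_{H^1}^2 .\tag{11}$$
The same identity gives $\dot\ell\ge-C\ell$, so $\ell$ never vanishes.

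Put $z=(\ell/Q)^{1/(k+s)}$. By (6), $\|h\|_{H^s}\asymp\ell$ and $\|h\|_{H^{k+2s}}\le C_0Q$. Interpolation gives
$$\|h\|_{H^j}\le C_0\ell z^{s-j}\qquad(s\le j\le k+2s).\tag{12}$$
Since $2s-2=d$, this yields $\|h\|_{H^{k+2}}\le C_0Qz^d$. From $\|h\|_{H^s}^2\le\|h\|_{H^1}\|h\|_{H^{2s-1}}$ we also get $\|h\|_{H^1}\ge c_0\ell z^{s-1}$. Thus (10) and (11) become
$$\dot Q/Q\le C_0z^d+C_k\|h\|_{H^{s+2}},\qquad\dot\ell/\ell\le-c_0z^d .$$

Let $Y=\ell/\ell(0)$ and $A=C_0/c_0$, which depends only on $d$. Integrating gives $Q\le C_kQ(0)Y^{-A}$. The ratio $\ell(0)/Q(0)$ does not depend on $\kappa$, so $z^d\ge c_kY^\vartheta$, where $\vartheta=d(1+A)/(k+s)$. Hence $\dot Y\le-c_kY^{1+\vartheta}$. With (12), we obtain
$$Y\le C_k(1+t)^{-1/\vartheta},\qquad\|h\|_{H^j}\le C_k\kappa\,Y^{1-(j-s)\vartheta/d}.\tag{13}$$

Fix one $k$ with $\vartheta\le1/2$. Then (13) gives $\int\|h\|_{H^{s+2}}=O(\kappa)$. The function $\log\rho^\pm$ is transported with source $\pm\Lambda^2h$, so $\|\rho^\pm-1\|_{C^1}=O(\kappa)$ as well. For small $\kappa$, both bounds in (9) are strict, and the interval is $[0,\infty)$.

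For this same $\kappa$, (13) now holds globally for every even $k\ge d$. Since $\vartheta\to0$ as $k\to\infty$, the proposition follows from (6). ∎

**Consequences.** Return to the original scaling. In both cases $\int_0^\infty\|\mathcal A\bar r_t\|_{C^j}dt<\infty$ for every $j$. By (7), the flow maps on $\mathbb S$ between any two times, their inverses, and the radial factors are bounded in every $C^j$, uniformly in time. Therefore:

- $|\bar w_t|\asymp1$, and the density of $\bar u_t$ lies between two positive constants;
- the densities $\rho_t^\pm$ are bounded in every $C^j$;
- $S_t=\rho^+_t+\rho^-_t$ converges to a smooth positive function $S_\infty$, faster than any power of $1/t$.

### C.3 Proof of Proposition 6.5

**Positions of the neurons.** Apply Lemma 6.1 to the teacher up to time $m^{1/4}$, with $\tilde\Theta=\bar\Theta$. By Lemma C.1, we may take $b_t=C\|\bar r_t\|_\infty$ and $e_t=0$. Then $\mathcal E=O_P(m^{-3/4})$, so the smallness condition holds with high probability.

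It follows that $g_t=F(\Theta_t)-\bar f_t$ satisfies $\int\|g_t\|=O_P(m^{-1/4})$. Each unit obeys
$$|\dot\theta_i-\dot{\bar\theta}_i|\le\big(C\|\bar r_t\|_\infty+\|g_t\|\big)|\theta_i-\bar\theta_i|+C\|g_t\| .$$
Hence, at time $\tau$,
$$\max_i|u_i-\bar u_i|=O_P(m^{-1/4}).\tag{14}$$
The $\bar u_i$ are independent, with density bounded below. So with high probability the $u_i$ meet every cap of radius $\delta=C(\log m/m)^{1/n}$.

**Upper bounds.** We use the sampling inequality of Le Gia et al. (2006). For our value of $s$, it states that if $h\in H^s(\mathbb S)$ vanishes on a set meeting every cap of radius $\delta\le\delta_0(d)$, then $\|h\|\le C\delta^s\|h\|_{H^s}$.

Optimality of the top layer means that $\mathcal Aq(u_i)=0$ for all $i$. Thus $\|\mathcal Aq\|\le C\delta^s\|q\|$. It also gives
$$\|q\|^2=\langle q,f^*\rangle=\langle\mathcal Aq,\rho^*\rangle\le C\|\mathcal Aq\| .\tag{15}$$
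So both $\|q\|^2$ and $\|\mathcal Aq\|$ are at most $C\delta^{2s}=\varepsilon$.

**Lower bounds.** Take any network with directions $u_i$ and residual $q$. Let $\chi$ be smooth and admissible, and suppose it vanishes at every $u_i$. Write $\chi=\mathcal A\psi$ with $\psi$ admissible. Then $\psi$ is orthogonal to the network, so
$$|\langle\rho^*,\chi\rangle|=|\langle q,\psi\rangle|\le C\|q\|\,\|\chi\|_{H^s}.\tag{16}$$
A sum of $k$ disjoint smooth bumps of radius $\varrho$ and bounded height has squared $H^s$ norm at most $Ck\varrho^{n-2s}=Ck\varrho^{-3}$. This follows by scaling at integer orders and interpolation.

Suppose $f^*$ is not linear. Then the even part of $\rho^*$ is bounded away from zero on some small cap. That cap contains $3m$ disjoint caps of radius $cm^{-1/n}$, and at least $m$ of them avoid all points $\pm u_i$. Let $\chi$ be the even sum of nonnegative unit bumps on these caps and their antipodes. Then $|\langle\rho^*,\chi\rangle|\ge c$ and $\|\chi\|_{H^s}^2\le Cm^{2s/n}$. By (16), every width-$m$ network has $\|q\|^2\ge cm^{-2s/n}$.

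Suppose $f^*$ is linear, so that $\rho^*$ is linear too. Let $d_i$ be the distance from $u_i$ to $\{\pm u_j:j\ne i\}$, and define $\bar d_i$ likewise from the $\bar u_j$. We have $\mathbb P(\bar d_i\le r)\le Cmr^n$. Hence $\mathbb E\bar d_i^{-3}\le Cm^{3/n}$, and $\min_i\bar d_i\ge m^{-2/n}/\log m$ with high probability. Since $n\ge9$, (14) gives $d_i\ge\bar d_i/2$ for all $i$ with high probability.

Let $B_i$ be an even pair of unit bumps centered at $\pm u_i$, with dyadic radius in $(d_i/8,d_i/4]$. Put
$$\chi=\rho^*-\sum_i\rho^*(u_i)B_i .$$
This function vanishes at every $u_i$, and $\langle\rho^*,\chi\rangle=\|\rho^*\|^2$ by parity. There are $O(\log m)$ distinct radii. Grouping the bumps by radius gives, with high probability,
$$\|\chi\|_{H^s}^2\lesssim\sum_i\bar d_i^{-3}\lesssim m^{1+3/n}=m^{2s/n}.$$
By (16), $\|q\|^2\gtrsim m^{-2s/n}$. ∎

### C.4 Proof of Proposition 6.6

Condition on the teacher and put $h=\mathcal Aq$. For large $m$ we have $T\le\varepsilon^{-1/20}$. Interpolating between $\|h\|\le\varepsilon$ and $\|h\|_{H^s}\le C\sqrt\varepsilon$ gives
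$$\|h\|_{H^1}\le C\varepsilon^{1-1/(2s)}\le C\varepsilon^{11/12}.$$

**A corrected path.** For each reference unit, solve
$$\dot v=\nabla^2U_{\bar r_t}(\bar\theta_t)\,v-\nabla U_q(\bar\theta_t),\qquad v_0=0,$$
and put $\tilde\theta=\bar\theta+v$. The corrected units are independent. The Hessian term is integrable in time, and $\mathbb E|\nabla U_q(\bar\theta_t)|^2\le C\|h\|_{H^1}^2$. Hence, for $t\le T$,
$$|v_t|\le CT\sqrt\varepsilon,\qquad(\mathbb E|v_t|^2)^{1/2}\le CT\varepsilon^{11/12}.\tag{17}$$
In particular, $\tilde\theta$ may serve as $\theta'$ in Lemma C.1.

**The corrections cancel in the output.** Let $\psi$ be smooth, and let $X_{t',t}$ be the flow of $\nabla U_{\bar r}$ from time $t'$ to time $t$. Duhamel's formula gives
$$\mathbb E\big[\nabla U_\psi(\bar\theta_t)\cdot v_t\big]=-\int_0^t\mathbb E\big[\nabla(U_\psi\circ X_{t',t})(\bar\theta_{t'})\cdot\nabla U_q(\bar\theta_{t'})\big]\,dt' .$$
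On the cone $a=\pm|w|$, homogeneity gives $U_\psi\circ X_{t',t}=|w|^2\chi_\pm(u)$. The uniform bounds on the flow give $\|\chi_\pm\|_{H^2}\le C\|\mathcal A\psi\|_{H^2}\le C\|\psi\|$. By (7), the expectation inside the integral equals
$$\sum_\pm\pm\int\rho^\pm_{t'}\big(\nabla\chi_\pm\cdot\nabla h+2\chi_\pm h\big).$$
After integration by parts, its absolute value is at most $C\|\psi\|\,\|h\|$. Therefore $\|\mathbb E[\nabla\phi(\bar\theta_t)\cdot v_t]\|\le CT\varepsilon$.

By Lemma C.1, the Taylor remainder of $\phi$ has norm at most $C|v_t|^{3/2}$. By (17), its mean is at most $CT^{3/2}\varepsilon$. Adding the variance of the average,
$$\mathbb E\|F(\tilde\Theta_t)-\bar f_t\|^2\le C(T^3\varepsilon^2+1/M)\le CT^3\varepsilon^2 .\tag{18}$$
Here we used $M\ge m^3\ge\varepsilon^{-2}$.

**The corrected path nearly solves the flow.** The vector $\nabla U_{\bar r_t-q}(\tilde\theta)-\dot{\tilde\theta}$ equals
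$$\big[\nabla U_{\bar r_t}(\tilde\theta)-\nabla U_{\bar r_t}(\bar\theta)-\nabla^2U_{\bar r_t}(\bar\theta)v\big]-\big[\nabla U_q(\tilde\theta)-\nabla U_q(\bar\theta)\big].$$
The first bracket is at most $C\|\mathcal A\bar r_t\|_{C^3}T^2\varepsilon$. The second is at most $CW_q(\bar u_t)T\sqrt\varepsilon$, so its root mean square is at most $CT\varepsilon$.

For $\|\Delta\|\le1$, Lemma C.1 also gives
$$\|(J(\Theta)-J(\tilde\Theta))^*(\bar r_t-q)\|\le C\|\bar r_t\|_\infty\|\Delta\|+C\sqrt{\varepsilon\|\Delta\|}\le\Big(C\|\bar r_t\|_\infty+\frac1T\Big)\|\Delta\|+CT\varepsilon .$$
Thus (b) holds with $\int b_t\le C$ and $\mathbb E(\int e_t)^2\le CT^4\varepsilon^2$. Together with (18), this gives $\mathbb E\mathcal E\le CT^4\varepsilon^2$.

Since $T^3\varepsilon\to0$, Lemma 6.1 applies with high probability. It proves the proposition, and also
$$\sup_{t\le T}\|\Theta_t-\tilde\Theta_t\|=O_P(T^2\varepsilon).\qquad∎\tag{19}$$

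### C.5 Proof of Theorem 4.1

By the Lax–Milgram theorem, there is an admissible $\chi\in H^1$ such that
$$\int S_\infty(\nabla\chi\cdot\nabla g+2\chi g)=\langle\rho^*,g\rangle\qquad\text{for all admissible }g\in H^1 .\tag{20}$$
Test against even $g$. The even part of $\chi$ then solves an elliptic equation with smooth right side, whose coefficient is the even part of $S_\infty$. So $\chi$ is smooth, and $\chi=\mathcal A\psi$ for a smooth $\psi$ that does not depend on $m$.

Let $E_t=f^*-F(\Theta_t)$ be the student's error. By (1),
$$\frac d{dt}\langle E_t,\psi\rangle=I_t+O(\|E_t\|),\qquad I_t=\operatorname{avg}_i\nabla U_\psi(\theta_i)\cdot\nabla U_q(\theta_i).\tag{21}$$
We evaluate $I_t$ in three steps. Each error below is measured by the average of its absolute value over $t\in[T/2,T]$.

First replace $\theta_i$ by $\bar\theta_i$. By Lemma C.1, the cost is at most
$$C\Big(\sqrt\varepsilon+\big(\operatorname{avg}_iW_q(\bar u_i)^2\big)^{1/2}\Big)\|\Theta_t-\bar\Theta_t\| .$$
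By (17) and (19), its time average is $O_P(T^2\varepsilon^{17/12})$.

Next replace the average over units by its expectation, $\int S_t(\nabla\chi\cdot\nabla h+2\chi h)$, where $h=\mathcal Aq$. This costs $O_P(\sqrt{\varepsilon/M})$.

Finally replace $S_t$ by $S_\infty$. This costs less than any power of $1/m$, since $T=m^\eta$. By (20) and (15), the resulting value is $\langle\rho^*,\mathcal Aq\rangle=\mathcal L_{\rm TE}$.

All three errors are polynomially smaller than $\varepsilon$, hence $o_P(\mathcal L_{\rm TE})$. Let $\pi$ be a smooth probability density supported in $(1/2,1)$. Multiply (21) by $T^{-1}\pi(t/T)$ and integrate by parts in time. With high probability,
$$(1-o(1))\,\mathcal L_{\rm TE}\le\frac CT\int_{T/2}^T\|E_t\|\,dt\le C\sqrt{\mathcal L_{\rm ST}} .\qquad∎$$

## D Proofs for the Examples

### D.1 Proof of Proposition 3.2

We use the Lyapunov–Perron construction. Truncate as in B.1, with $R_1$ bounding the support of $\mu_0$. For a continuous path $r$ in $L^2(\mathcal D)$, put $\|r\|_\lambda=\sup_te^{\lambda t}\|r_t\|$.

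Given $r$ with $\|r\|_\lambda\le2\|g\|$, solve $\dot X=J(X)^*r_t$ from the identity. Every unit moves by $O(\|g\|)$. The solution depends on $r$ in a Lipschitz way, uniformly in time. Put $\mathcal N_t=(K_0-J(X_t)J(X_t)^*)r_t$ and
$$(\Gamma r)_t=e^{-tK_0}g+\int_0^te^{(t'-t)K_0}P\mathcal N_{t'}\,dt'-\int_t^\infty e^{(t'-t)K_0}(I-P)\mathcal N_{t'}\,dt' .$$
The operator $K_0$ is compact, so $\lambda$ lies in a spectral gap. Both integrals are therefore bounded operators for $\|\cdot\|_\lambda$. The map $r\mapsto\mathcal N$ has size $O(\|g\|^2)$ and Lipschitz constant $O(\|g\|)$. So for small $g$, the map $\Gamma$ is a contraction of the ball.

Its fixed point satisfies $\dot r=-J(X)J(X)^*r$, with $Pr_0=g$ and $r_0=g+O(\|g\|^2)$. Hence $F(X_t)+r_t$ is constant in time. Call it $f^*$. Then $X_t$ is the reference flow for $f^*$, and its residual decays exponentially. Its units stay where the cutoff is inactive. ∎

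### D.2 Proof of Corollary 3.3

Append one coordinate to hold the output, so that the network belongs to Model 2.1.

**Time exponent.** We look for a reference flow in which $a$ is the same for all units, $b=\varrho\,b(0)$, and
$$v_l=v_l(0)\cosh\lambda_l+w_l(0)\sinh\lambda_l,\qquad w_l=w_l(0)\cosh\lambda_l+v_l(0)\sinh\lambda_l .$$
We have $\sigma(t)-\sigma(-t)=t$, and the law of $(v_l,w_l)$ is symmetric. Hence $z_l=c_lx$, where $c_0=1$ and $c_l=c_{l-1}(1+\sinh(2\lambda_l)/(2d))$.

The output is $\varphi|x|^3$ with $\varphi=k_0a\varrho^3c_N^3$. Its gradient with respect to $z_l$ is $3\varphi|x|x/c_l$. By the symmetry of $\mathcal D$, the flow (1) preserves this form and reduces to
$$\dot a=k_1(c_*-\varphi)\varrho^3c_N^3,\qquad\dot\varrho=3k_1(c_*-\varphi)a\varrho^2c_N^3,\qquad\dot\lambda_l=k_2(c_*-\varphi)\varphi\,\frac{c_{l-1}}{c_l}.$$
Here $k_0,k_1,k_2>0$ depend only on $d$.

The set $\varphi=c_*$ consists of equilibria, so $\varphi<c_*$ at all times and all parameters increase. In particular, every layer moves. The inequality $k_0a\varrho^3c_N^3<c_*$ keeps the parameters bounded. Also $\dot\varphi\ge k_0k_1(c_*-\varphi)$. So Condition 2.3 holds for all $\beta$.

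**Width exponent.** On any line, a width-$m$ network is piecewise polynomial of degree at most $k=3\cdot2^N$. Each layer multiplies the number of pieces by at most $Cm$, so there are at most $Cm^{N+1}$ pieces.

The target is not a polynomial in $x_1$. Hence $|\partial_1^{k+1}f^*|\ge c$ on some cube in the ball that avoids the origin. Consider a piece of length $\ell$ on a segment of this cube parallel to the first axis. Finite differences of order $k+1$ show that the squared error on this piece is at least $c\ell^{2k+3}$.

Sum over the pieces using convexity, and integrate over the other coordinates. Every width-$m$ network then has loss at least $cm^{-\alpha}$, with $\alpha=(N+1)(2k+2)$. ∎

### D.3 Proof of Proposition 4.2

Let $x$ be uniform on $[0,1]$, and put $e_j(x)=\sqrt2\cos(\pi jx)$ for $j\ge1$. Let $B_j$ be disjoint smooth bumps of radius $\asymp j^{-2}$, with $B_j=1$ near $1/j$. Use a single block, in which the unit $(a,u)$ adds to the output the $C^2$ function
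$$a\sum_jj^{-6}B_j(u)e_j(x).$$
Initialize $a=0$, and let $u=1/j$ with probability $2^{-j}$. The gradient in $u$ vanishes at these points. Fix $\alpha'\in(\beta,\alpha)$, and let $f^*=\sum_j2^{-j\alpha'/2}e_j$.

The reference loss is
$$\sum_j2^{-j\alpha'}\exp(-2t\,2^{-j}j^{-12})\le C(1+t)^{-\beta}.$$
A reference unit of type $j$ has $|a|\le j^62^{j(1-\alpha'/2)}$, which is bounded because $\alpha'>2$. So Condition 2.3 holds.

Choose $j$ with $2^j\asymp m^{\alpha/\alpha'}$. With high probability the teacher has no unit of this type. Its loss is then always at least $cm^{-\alpha}$, so Condition 2.4 holds.

At any width and any time, training multiplies each cosine coefficient of the labels by a number in $[0,1]$. Each student coefficient is therefore at least as far from that of $f^*$ as the teacher's coefficient. Hence $\mathcal L_{\rm ST}\ge\mathcal L_{\rm TE}$. ∎
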